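# Learning Circuits without Queries and under Classification Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson, Shamir and Shwartzman made certain membership-query algorithms robust against persistent classification noise. We show that for general circuits *every* such algorithm can be made robust, and that its queries can be removed as well. Our learners are non-uniform, and no cryptographic assumption is used.

(1) If circuits can be learned under all distributions with noise-free membership queries, then they can be learned agnostically from random examples alone. The same holds for formulas and for constant-depth threshold circuits.

(2) If circuits can be learned with such queries under just the uniform distribution, then random examples suffice for nearly Bayes-optimal prediction on every source that has a small, unknown sampler.

In (2) a natural proof may replace the learner. This settles, for non-uniform learners, the question whether natural proofs yield learning algorithms that make no queries.

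*Key words:* Membership Queries, Persistent Noise, Agnostic Learning, Natural Proofs, Minimax Theorem

## 1 Introduction

How much does a learner gain from a teacher who answers every question and never errs? Such a teacher offers two advantages over a noisy random sample: the choice of the points, and the reliability of the labels. One would like a general method for doing without them.

Kearns [22] gave a method for doing without reliable labels, which applies to algorithms that use only statistical queries. Jackson, Shamir and Shwartzman [21] extended it to membership-query algorithms that can be expressed by second order queries. They worked with *persistent* noise [15], where asking again about a point returns the same, possibly wrong, label. They also drew attention to the "power gap" between active and passive sampling, and to the difficulty of determining when it exists. Stronger noise-tolerant algorithms have since been found for particular classes; see [13] for DNF.

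Under cryptographic assumptions no method can work for all classes [12]. We ask about the classes that express general computation, such as circuits and formulas. For these we obtain two results, which treat the given learner as a black box.

(1) For circuits, formulas and constant-depth threshold circuits, distribution-free learning with perfect membership queries is equivalent to *agnostic* learning [24] from random examples. Thus the queries can be removed and arbitrary label noise tolerated.

(2) For circuits, learning with perfect membership queries under the uniform distribution is equivalent to estimating $\Pr[y=1\mid x]$ from random examples, for every source of pairs $(x,y)$ that has a small sampler. The sampler is not given to the learner.

Both give robustness against persistent noise of unknown and variable rate at most $\eta$, at a cost polynomial in $1/(1-2\eta)$. In both, learners are *non-uniform*: they may use advice that depends on the size and accuracy parameters, but not on the target or the distribution.

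If one-way functions secure against circuits exist, then general circuits are hard to learn in all these models. The results are therefore best read as equivalences between hardness assumptions. The difficulty is that hardness of PAC learning is a worst-case statement about the target. It is not known to yield one-way functions, and there are barriers to proving that it does [2,32].

Earlier work avoids this difficulty in several ways. Angluin and Kharitonov [1] remove queries by assuming that signature schemes exist. Feldman [11] removes them from distribution-free learners that are already agnostic. The equivalences with one-way functions in [3,19,20] concern targets drawn from an efficiently samplable prior. Carmosino, Impagliazzo, Kabanets and Kolokolova [4] obtain membership-query learners from natural proofs, and they handle noise when the proof has an additional tolerance property [5]. Hirahara and Nanashima [18] and Goldberg and Kabanets [14] obtain passive agnostic learners for samplable distributions, without advice, from stronger assumptions: that NP, or a Kolmogorov complexity problem, is easy on average. Obtaining passive learners from natural proofs alone is recorded as open in [14].

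We begin, as do Oliveira and Santhanam [27], with the minimax theorem. If passive learning is hard, there is a prior on which it is hard. This prior may have no efficient sampler, so a small circuit cannot generate fresh hard targets. It can, however, contain a fixed number of independent ones. We combine these into a single target that withstands a learner who has queries, and whose running time is far greater than the total size of the pieces.

Section 2 gives the definitions and two general lemmas. In Section 3 the hard targets are used to authenticate examples, so that queries reveal nothing. In Section 4 they are used to build a pseudorandom truth table. Section 5 gives the applications to persistent noise and natural proofs.

## 2 Learning models, two general lemmas

The size of a circuit counts its inputs, outputs and wires. A *procedure* is a randomized circuit that depends only on the input length $n$, a size bound $s\ge n$ and an accuracy $\epsilon$. It is *efficient* if its size is polynomial in $s/\epsilon$. Since $s$ is only an upper bound, we may assume that $s\ge1/\epsilon$ and that $s$ is sufficiently large. Hypotheses are arbitrary circuits. Logarithms are to base 2.

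A *source* $P$ is a distribution on pairs $(x,y)\in\{0,1\}^n\times\{0,1\}$. We write
$$p(x)=\Pr[y=1\mid x],\qquad \mathrm{err}_P(g)=\Pr[g(x)\ne y].$$
The noise-free source $(c,D)$ draws $x$ from $D$ and sets $y=c(x)$. A distribution is *$s$-samplable* if it is the output of a circuit of size at most $s$ on uniformly random bits. For a class $\mathcal C$ of circuits, $\mathcal C_s$ denotes the members of size at most $s$.

(i) $\mathcal C$ is *learnable with queries* if a procedure of size $\mathrm{poly}(s)$ does the following for all $c\in\mathcal C_s$ and all $D$. It receives examples from $(c,D)$ and makes membership queries to $c$. It then receives a fresh $x\sim D$ and predicts $c(x)$, with overall success probability at least $0.9$.

(ii) $\mathcal C$ is *passively learnable* if this is possible without queries.

(iii) $\mathcal C$ is *agnostically learnable* if an efficient procedure, given examples from any source $P$, outputs with probability at least $1-\epsilon$ a circuit $g$ with $\mathrm{err}_P(g)\le\min_{c\in\mathcal C_s}\mathrm{err}_P(c)+\epsilon$.

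By boosting [29], replacing $0.9$ in (ii) by $1/2+1/\mathrm{poly}(s)$, or by the usual PAC requirement, gives the same notion. We add "under the uniform distribution" to (i) or (ii) when only uniform $D$ is required.

The first lemma is the minimax theorem together with the sparsification of Lipton and Young [26]. A *prior* is a finitely supported distribution. The *advantage* of a circuit $C$ on a pair of distributions $(A,B)$ is $\Pr[C(A)=1]-\Pr[C(B)=1]$.

**Lemma 2.1** *Let $(A_\theta,B_\theta)$, $\theta\in\Theta$, be pairs of distributions on $\{0,1\}^k$. Suppose that for every prior on $\Theta$, some deterministic circuit of size at most $W$ has average advantage at least $\nu$. Then one randomized circuit of size $\mathrm{poly}(k,W,1/\nu)$ has advantage at least $\nu/2$ for every $\theta$.*

**PROOF.** Associate with $\theta$ the vector of advantages of the finitely many circuits of size at most $W$. The convex hull of these vectors misses the open set where all coordinates are below $\nu$. A separating hyperplane gives a distribution $\mu$ on circuits whose expected advantage is at least $\nu$ for every $\theta$.

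Draw $O(k/\nu^2)$ circuits from $\mu$. By Hoeffding's inequality and a union bound, for some such draw their average is within $\nu/4$ of the $\mu$-average on all $2^k$ inputs. The required circuit runs a random member of this list. □

The second lemma fits a model that given tests cannot tell from the truth. It is a form of outcome indistinguishability [10]. For $h:\{0,1\}^n\to[0,1]$, let $P_h$ be the source that draws $x$ as $P$ does and sets $y=1$ with probability $h(x)$. A *test* is a randomized circuit that reads $M$ independent triples $(x,h(x),y)$. Its *gap* is the absolute difference between its acceptance probabilities when the pairs $(x,y)$ come from $P$ and from $P_h$.

**Lemma 2.2** *Let $J$ be $[0,1]$ or $[1/4,3/4]$, and suppose that $p$ takes values in $J$. Given $K$ tests of size at most $W$ and examples from $P$, one can find in time $\mathrm{poly}(K,W,1/\delta)$, with probability at least $1-\delta$, a circuit $h$ with values in $J$ for which every test has gap at most $\delta$.*

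The values of $h$ will have $b=\lceil\log(128M^2/\delta^2)\rceil$ binary places, and the tests read them exactly.

**PROOF.** Put $\alpha=\delta/(4M)$ and start with $h=1/2$. Suppose that a test $A$ has gap greater than $\delta$. Choose $i\le M$ at random. Fill the positions before $i$ from $P$ and those after $i$ from $P_h$, and fix the coins of $A$. Define
$$\varphi(x)=A(\dots,(x,h(x),1),\dots)-A(\dots,(x,h(x),0),\dots).$$
By telescoping, the gap equals $M\,|\mathbf E_\varphi\mathbf E_x[(p-h)\varphi]|$. Since $|(p-h)\varphi|\le1$, after multiplying $\varphi$ by a random sign we have $\mathbf E_x[(p-h)\varphi]\ge2\alpha$ with probability at least $\alpha$.

In each round, generate polynomially many such candidates for every test. Estimate each correlation $\mathbf E[(y-h)\varphi]$ within $\alpha/2$, using fresh examples. Stop if no estimate reaches $3\alpha/2$. Otherwise we have a $\varphi$ with correlation at least $\alpha$. Replace $h$ by $h+\alpha\varphi$, clipped to $J$ and rounded to $b$ places.

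The addition lowers $\mathbf E(p-h)^2$ by at least $\alpha^2$. Clipping does not raise it, and rounding raises it by at most $\alpha^2/4$. Hence there are at most $2/\alpha^2$ updates. Polynomially many candidates and examples per round make the total probability of a bad estimate or a missed gap at most $\delta$.

An update adds two copies of a test, with all but one triple hard-wired, and some arithmetic. The copies read the value $h(x)$ already computed. Thus the size of $h$ grows additively. □

## 3 Arbitrary distributions, removal of queries and noise

Let $\mathcal C^+$ consist of the AND/OR/NOT circuits of depth $d_0$ and unbounded fan-in whose inputs are variables and outputs of members of $\mathcal C$. Here $d_0$ is an absolute constant determined by the construction below.

**Theorem 3.1** *If $\mathcal C^+$ is learnable with queries, then $\mathcal C$ is passively learnable.*

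As in [1], we attach to each example a tag that the learner cannot forge. Our tags are made from labels of hard targets. The obstacle is that recognizing a forgery requires evaluating those targets at points chosen by the learner, which a passive procedure cannot do.

We therefore let each example select, secretly, half of the targets. A forgery omits some target used by any one given example, and it can be recognized without knowing that target. The selection of keys is adapted from non-malleable and bounded-query encryption [9,6].

**PROOF.** Fix $n\le s$ and put $\ell=\lceil\log s\rceil^2$.

*The composite target.* Consider $2\ell^2$ sources $(c_{j,a,t},D_{j,a,t})$ with $c_{j,a,t}\in\mathcal C_s$, where $1\le j,t\le\ell$ and $a\in\{0,1\}$. Let $X=(x_{j,a,t})$ be a string containing one $n$-bit point for each source. Fix a binary linear code $E$ for such strings, of polynomial length and relative distance at least $1/3$. Given positions $e_1,\dots,e_\ell$ of the code and a string $\sigma\in\{0,1\}^\ell$, define
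$$\mathrm{sel}(X)_j=E(X)_{e_j},\qquad
\mathrm{tag}(X)_t=\sigma_t\oplus\bigoplus_{j=1}^{\ell}c_{j,\mathrm{sel}(X)_j,t}\big(x_{j,\mathrm{sel}(X)_j,t}\big).\tag{3.1}$$
The composite target is $F(X,\tau)=1$ if $\tau=\mathrm{tag}(X)$, and $0$ otherwise.

To place $F$ in $\mathcal C^+$, append to $X$ all partial sums of the linear forms that define $E(X)$. Let $F=0$ if these are wrong. Their correctness is a conjunction of conditions on three bits each, and $\mathrm{sel}(X)$ can now be read from the input. A parity of $\ell$ bits is two layers of parities of $\lceil\log s\rceil$ bits, each of which has a polynomial-size DNF. So $F\in\mathcal C^+$, with size bounded by a fixed polynomial in $s$. Anyone can compute and check the appended bits, and we suppress them from now on.

Let $D^*$ be the following distribution. Draw the points of $X$ independently from their sources, and toss a fair coin. Output either $(X,\mathrm{tag}(X))$, which is positive, or $X$ with the bitwise complement of its tag, which is negative.

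Let $L$ be the assumed learner for targets of this size, and let $T=\mathrm{poly}(s)$ bound its size. We may assume that it uses exactly $T$ examples and $T$ queries. Put
$$\nu=\frac1{100\ell^2T^3},\qquad \kappa=(2/3)^\ell\le\frac1{100T^2},\tag{3.2}$$
where the inequality holds for large $s$.

*Reduction to a prior.* For $\theta=(c,D)$ with $c\in\mathcal C_s$, let $A_\theta$ consist of $T+1$ examples from $\theta$. Let $B_\theta$ be the same with the last label replaced by a fair coin. We show that the hypothesis of Lemma 2.1 holds when $W$ is a sufficiently large polynomial in $s$.

This will prove the theorem. Indeed, to predict a label, guess it at random, and keep the guess if the circuit of Lemma 2.1 accepts; otherwise flip it. The prediction is correct with probability at least $1/2+\nu/2$ for every $(c,D)$, and boosting applies.

Suppose then that the hypothesis fails for a prior $\pi$. Since outputs can be negated, every circuit of size $W/2$ has average advantage less than $\nu$ in absolute value. Draw the $2\ell^2$ sources independently from $\pi$, and draw $\sigma,e_1,\dots,e_\ell$ uniformly and independently.

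*The simulation.* Draw $X_0,\dots,X_T$ independently as above. A simulator receives pairs $(X_i,\tau_i)$ and turns each into a positive or negative example by tossing a coin, as in $D^*$. It trains $L$ on examples $1,\dots,T$ and tests it on example $0$. It answers a query by $1$ exactly when the query is one of $(X_1,\tau_1),\dots,(X_T,\tau_T)$. Let $(X',\tau')$ be a uniformly chosen one of the $T$ queries.

In *Game $i$*, for $0\le i\le T$, the strings $\tau_1,\dots,\tau_i$ are uniform and independent, and every other $\tau_k$ equals $\mathrm{tag}(X_k)$. Define the forgery event
$$\Phi=\big\{X'\notin\{X_1,\dots,X_T\}\ \text{ and }\ \tau'=\mathrm{tag}(X')\big\},$$
and let $q_i$ be its probability in Game $i$.

*Replacing one tag.* Fix a game in which $\tau_i$ is a true tag, and fix $j,a$. Consider an event with two properties:

(a) It implies $\mathrm{sel}(X_i)_j=a$.

(b) It can be decided by running the simulator and evaluating parts of (3.1), using the circuits $c_{j,a,1},\dots,c_{j,a,\ell}$ only through their labels on the points of $X_0,\dots,X_T$.

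We claim that
$$\text{making }\tau_i\text{ uniform changes the probability of the event by at most }\ell\nu.\tag{3.3}$$

To see this, replace the labels supplied by $c_{j,a,1},\dots,c_{j,a,\ell}$ for $X_i$ by fair coins, one at a time. At step $t$, source $(j,a,t)$ enters the experiment only through $T+1$ labelled examples. The other sources, their examples, $\sigma$, the code positions and all coins are independent of these. By averaging, they can be fixed without reducing the absolute change in probability. What remains is a circuit of size $\mathrm{poly}(s,T)\le W/2$. Hence the change is at most $\nu$.

After all $\ell$ steps, $\tau_i$ is uniform and independent whenever $\mathrm{sel}(X_i)_j=a$. In the other case the event does not occur, by (a). This proves (3.3).

Call an event *plain* if it is decided from the run of the simulator and the map $\mathrm{sel}$, without further evaluation of targets. Splitting it according to $\mathrm{sel}(X_i)_1$ and using (3.3), we see that making one tag uniform changes its probability by at most $2\ell\nu$.

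*Forgeries are rare.* In Game $T$ the queries are independent of $\sigma$ and of $e_1,\dots,e_\ell$. Therefore $q_T\le2^{-\ell}\le\kappa$. In the same game, the distance of the code gives probability at most $\kappa$ to the collision event
$$K_i=\{X'\ne X_i\ \text{ and }\ \mathrm{sel}(X')=\mathrm{sel}(X_i)\}.$$
This event is plain, so its probability is at most $\kappa+2\ell T\nu$ in every game.

Now compare Games $i-1$ and $i$. Partition $\Phi\setminus K_i$ into $2\ell$ events $\Phi_{j,a}$, where $j$ is the first position at which $\mathrm{sel}(X')$ and $\mathrm{sel}(X_i)$ differ, and $a=\mathrm{sel}(X_i)_j$.

Each $\Phi_{j,a}$ satisfies (a) and (b). Indeed, we first check the conditions on $\mathrm{sel}$. If they hold, then $\mathrm{sel}(X')_j=1-a$, so computing $\mathrm{tag}(X')$ uses none of the circuits $c_{j,a,t}$. By (3.3),
$$q_{i-1}\le q_i+2\ell^2\nu+\kappa+2\ell T\nu .$$
Summing over $i$ and using (3.2),
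$$Tq_0\le2T^2\kappa+2\ell^2T^2\nu+2\ell T^3\nu\le0.06.\tag{3.4}$$

*The contradiction.* In Game 0 the examples are distributed according to $(F,D^*)$, and the simulator answers a query wrongly only if it is a forgery. By (3.4), all answers are correct with probability at least $0.94$. So the simulated learner predicts the test label with probability at least $0.84$.

On the other hand, correct prediction is a plain event. If $\tau_0$ is made uniform, the test label is independent of everything $L$ sees. So the same probability is at most $1/2+2\ell\nu\le0.52$, a contradiction. □

We turn to noise. Let $\mathcal C^{\rm maj}$ consist of the circuits
$$(x_1,z_1,\dots,x_k,z_k)\mapsto\mathrm{MAJ}\big(c(x_1)\oplus z_1,\dots,c(x_k)\oplus z_k\big),\qquad c\in\mathcal C.$$
The remaining step combines two known ideas: reducing noise by taking majorities of examples [8], and learning by distinguishing labels from random ones [25,30].

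**Theorem 3.2** *If $(\mathcal C^{\rm maj})^+$ is learnable with queries, then $\mathcal C$ is agnostically learnable.*

**PROOF.** Assume $\epsilon\le1/4$, and let $k$ be the least odd integer with $k\ge2s/\epsilon^2$. Theorem 3.1 gives a passive learner for the corresponding members of $\mathcal C^{\rm maj}$. It uses $T=\mathrm{poly}(s)$ examples. Apply Lemma 2.2 with $J=[0,1]$, $\delta=\epsilon$ and the following two tests.

The first test replaces each label $y$ by a bit $y'$ that is $1$ with probability $(1+y-h(x))/2$. It divides the examples into $T+1$ groups of $k$. For each group it tosses a coin $\beta$ and forms the instance $(x_i,\ y_i'\oplus\beta)_{i\le k}$ with label $\beta$. It trains the learner on $T$ of these, and accepts if the last label is predicted correctly.

The second test reads one triple and accepts if $y=g(x)$, where $g$ is the indicator of $h\ge1/2$.

Under $P_h$ the bits $y'$ are uniform and independent of the points, so the first test accepts with probability exactly $1/2$. Under $P$, for any $c\in\mathcal C_s$,
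$$\Pr[y'=c(x)]=\frac{1+\Delta_c}2,\qquad
\Delta_c=\mathbf E[(p-h)(2c-1)]=\mathrm{err}_{P_h}(c)-\mathrm{err}_P(c).$$
Suppose that $\Delta_c\ge\epsilon$. The majority circuit built from $c$ then differs from $\beta$ with probability at most $e^{-k\epsilon^2/2}\le e^{-s}$. So the first test accepts with probability at least $0.9-(T+1)e^{-s}\ge0.8$, and its gap exceeds $\delta$.

Hence $\Delta_c<\epsilon$ for all $c\in\mathcal C_s$. Since $g$ is an optimal classifier for $P_h$, the second test gives
$$\mathrm{err}_P(g)\le\mathrm{err}_{P_h}(g)+\epsilon\le\mathrm{err}_{P_h}(c)+\epsilon\le\mathrm{err}_P(c)+2\epsilon .$$
Rescaling $\epsilon$ completes the proof. □

## 4 The uniform distribution, samplable sources

The distribution $D^*$ of Section 3 is far from uniform, so a learner for the uniform distribution needs a different treatment. We use only the following consequence of such a learner.

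Say that *table tests exist* if for every sufficiently large $S$ there are an $N=O(\log S)$ and a randomized circuit $R$ of size $\mathrm{poly}(S)$ with the following property. For every $N$-input circuit of size at most $S$, the probability that $R$ accepts its truth table exceeds the probability that $R$ accepts a uniform table by at least $\rho=1/\mathrm{poly}(S)$.

If circuits are learnable with queries under the uniform distribution, then table tests exist. For a learner of size $T=\mathrm{poly}(S)$, take $N=\lceil\log(20T)\rceil$. Run the learner on the table and accept if its prediction is correct. The acceptance probability is at least $0.9$ for a small circuit, and at most $1/2+2T/2^N\le0.6$ for a uniform table.

**Theorem 4.1** *Suppose that table tests exist. Then an efficient procedure, given examples from any $s$-samplable source, outputs with probability at least $1-\epsilon$ a circuit $h$ with $\mathbf E(h-p)^2\le\epsilon$.*

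We first construct one circuit that recognizes the outputs of every small expanding map, without being told the map. The proof uses the tree of Goldreich, Goldwasser and Micali [16] with an independent hidden map at each step. Trees with independent keys at different levels appear in [7].

**Lemma 4.2** *Suppose that table tests exist. For $r\le s$ there are $m=\mathrm{poly}(s)$ and a randomized circuit $U$ of size $\mathrm{poly}(s)$ with the following property. For every circuit $G:\{0,1\}^r\to\{0,1\}^{r+1}$ of size at most $s$, the advantage of $U$ on $m$ independent random outputs of $G$ versus $m$ uniform strings is at least $1/\mathrm{poly}(s)$.*

**PROOF.** Take the table test $R$ for $S=s^4$, and put $m=2^N$. Fix a prior on the maps $G$, and draw $G_1,\dots,G_{rN}$ independently from it.

Start with a list containing one uniform $r$-bit string. In step $t$, replace the last $r$ bits of every string in the list by their image under $G_t$. This lengthens each string by one bit. Whenever the length reaches $2r$, split every string into its two halves. After $rN$ steps there are $2^N$ strings. Their first bits form a table.

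An entry of this table is computed by following one branch of the splitting process. With the initial string and the maps hard-wired, this takes a circuit of size $O(Nrs)\le S$. Thus $R$ has advantage at least $\rho$ on this table versus a uniform one.

Let hybrid $t$ start from a uniform list of the shape reached after step $t$, and perform the remaining steps. Hybrid $0$ gives our table, and hybrid $rN$ gives a uniform table. So for some $t$ the advantage of $R$ on hybrids $t-1$ and $t$ is at least $\rho/(rN)$.

These two hybrids differ only in whether the last $r+1$ bits of the strings in step $t$, before any splitting, are independent outputs of $G_t$ or are uniform. There are at most $m$ such strings. Their other bits, the later maps and the coins of $R$ are independent of $G_t$ and its outputs, and can be fixed by averaging.

We obtain a deterministic circuit of size $\mathrm{poly}(s)$ with average advantage at least $\rho/(rN)$. The prior was arbitrary, so Lemma 2.1 applies. □

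Next we use $U$ to compare entropies, by the hashing technique of [17]. Let $H$ denote Shannon entropy. We need the leftover hash lemma [17]: if no value of $Z$ has probability above $2^{-a-2k}$, and $\Lambda$ is a uniformly random $\mathbb F_2$-linear map to $a$ bits, then $(\Lambda,\Lambda Z)$ is within statistical distance $2^{-k}$ of uniform.

**Lemma 4.3** *Suppose that table tests exist. There are $\nu=1/\mathrm{poly}(s)$ and a list of $\mathrm{poly}(s)$ randomized circuits of size $\mathrm{poly}(s)$ with the following property. Let $P$ be an $s$-samplable source, and let $Q$ be any source on the same space with $H(Q)\ge H(P)+1/s$. Then some circuit in the list has advantage at least $\nu$ on examples from $P$ versus examples from $Q$.*

No bound is imposed on the complexity of $Q$.

**PROOF.** Put $\gamma=1/s$, $t=s^6$ and $r=2st$. Pad the sampler of $P$ with unused inputs, so that a uniform $w\in\{0,1\}^r$ produces a block $Z(w)$ of $t$ independent examples. Let $U$ and $m$ be given by Lemma 4.2, for a polynomial size bound large enough for the map (4.1) below.

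For $0\le a\le r$ define a circuit $A_a$ as follows. It reads $m$ blocks $Z_1,\dots,Z_m$ and chooses one random linear map $\Lambda_1$ to $a$ bits. It then runs $U$ on the strings $(\Lambda_1Z_i,V_i)$, where the $V_i$ are independent uniform strings of length $r+1-a$. We analyze the choice
$$a=\lceil t(H(P)+\gamma/2)\rceil .$$

*Examples from $Q$.* Put $\iota(z)=\min\{\log(1/Q(z)),3s\}$. There are at most $2^s$ possible examples, so
$$\mathbf E\iota\ge H(Q)-2^s\cdot3s\cdot2^{-3s}\ge H(Q)-\gamma/8 .$$
By Hoeffding's inequality, except with probability $2^{-s}$ a block $Z$ satisfies
$$Q^t(Z)\le2^{-t(H(Q)-\gamma/4)}\le2^{-a-t\gamma/4+1}.$$
Condition on this event and apply the leftover hash lemma. It follows that $(\Lambda_1,\Lambda_1Z)$ is within $O(2^{-s})$ of uniform. The blocks are independent given $\Lambda_1$, so the whole input of $U$ is within $O(m2^{-s})$ of uniform.

*Examples from $P$.* On the support of $P$ we have $0\le\log(1/P(z))\le s$. By Hoeffding's inequality, except with probability $2^{-s}$ a block satisfies $P^t(Z)\ge2^{-t(H(P)+\gamma/4)}$. Given such a block, the seed $w$ is uniform on a set of size
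$$2^rP^t(Z)\ge2^{(r+1-a)+t\gamma/4-1}.$$
Let $\Lambda_2$ be a random linear map to $r+1-a$ bits. By the leftover hash lemma, $(\Lambda_2,Z(w),\Lambda_2w)$ is within $O(2^{-s})$ of $(\Lambda_2,Z(w),V)$ with $V$ uniform. Therefore, on average over $\Lambda_1,\Lambda_2$, the input of $U$ is within $O(m2^{-s})$ of $m$ independent outputs of
$$G(w)=\big(\Lambda_1Z(w),\ \Lambda_2w\big).\tag{4.1}$$
For every choice of $\Lambda_1,\Lambda_2$, this is a circuit of size $\mathrm{poly}(s)$ from $r$ bits to $r+1$ bits.

By Lemma 4.2, the advantage of $A_a$ is at least $1/\mathrm{poly}(s)-O(m2^{-s})$, as required. □

It remains to show that a calibrated but inaccurate model has too much entropy. A related connection between prediction and entropy is developed in [31].

**PROOF of Theorem 4.1.** Replace each label by a fair coin with probability $1/2$. This changes $p$ into $1/4+p/2$, adds a constant to the size of the sampler, and changes the required accuracy by a factor of 4. So we may assume that $p$ takes values in $J=[1/4,3/4]$.

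Let $H_2$ be the binary entropy function. On $J$ we have $|H_2'|\le2$ and $H_2''\le-4$. Apply Lemma 2.2 with $\delta=\min\{\nu/2,\,1/(12s)\}$ to the circuits of Lemma 4.3 and to one further test. This test reads a single triple and accepts with a probability within $\delta$ of $1/2+yH_2'(h(x))/4$. Its gap is at most $\delta$, so
$$\big|\mathbf E[(p-h)H_2'(h)]\big|\le12\delta\le1/s .$$
Taylor's theorem gives $H_2(p)\le H_2(h)+(p-h)H_2'(h)-2(p-h)^2$. Since $P$ and $P_h$ have the same distribution of $x$,
$$H(P_h)-H(P)=\mathbf E[H_2(h)-H_2(p)]\ge2\,\mathbf E(p-h)^2-1/s.\tag{4.2}$$
All circuits of Lemma 4.3 have gap less than $\nu$. Taking $Q=P_h$ in that lemma shows that the left side of (4.2) is less than $1/s$. Hence $\mathbf E(p-h)^2<1/s\le\epsilon$. □

## 5 Applications

We first draw the consequences for the standard circuit classes, then treat persistent noise and natural proofs.

### 5.1 *The power gap*

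A constant-depth class is called learnable if it is learnable at each fixed depth.

**Corollary 5.1** *For general circuits, for formulas and for constant-depth threshold circuits, learnability with queries, passive learnability and agnostic learnability are equivalent. The first two are also equivalent for $AC^0$, and for $AC^0[m]$ with any fixed $m$.*

**PROOF.** All these classes are closed under $\mathcal C\mapsto\mathcal C^+$, with polynomial growth in size and, where depth is bounded, constant growth in depth. The first three are also closed under $\mathcal C\mapsto\mathcal C^{\rm maj}$. Apply Theorems 3.1 and 3.2. The converse implications are immediate. □

**Corollary 5.2** *The following are equivalent: (a) circuits are learnable with queries under the uniform distribution; (b) table tests exist; (c) the conclusion of Theorem 4.1 holds; (d) circuits are passively learnable under the uniform distribution.*

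**PROOF.** Section 4 gives (a)⇒(b)⇒(c). For (c)⇒(d), note that $(x,c(x))$ is samplable, and round $h$ at $1/2$. Finally, (d)⇒(a) is immediate. □

### 5.2 *Persistent noise*

Let the labels be $c(x)\oplus\xi(x)$, where the bits $\xi(x)$ are drawn independently, once and for all, with $\Pr[\xi(x)=1]=\eta(x)\le\eta<1/2$. For a constant rate this is Model III of [21]. The learner knows only the bound $\eta$.

**Corollary 5.3** *Assume one of the following.*

*(i) $\mathcal C$ is one of the first three classes of Corollary 5.1 and is learnable with noise-free queries. The distribution $D$ and the rates $\eta(x)\le\eta$ are arbitrary.*

*(ii) $\mathcal C$ is the class of all circuits and is learnable with noise-free queries under the uniform distribution. The distribution $D$ is $s$-samplable, and some randomized circuit of size $s$ outputs $1$ with probability $\eta(x)$ on input $x$.*

*Then a procedure of size $m=\mathrm{poly}(s,1/\epsilon,1/(1-2\eta))$, given only random examples of any $c\in\mathcal C_s$ under persistent noise, outputs $g$ with $\Pr_D[g\ne c]\le\epsilon$. Its failure probability is at most $\epsilon+m^2\max_xD(x)$.*

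**PROOF.** As observed in [21], persistent and independent noise agree on samples without repetitions. A repetition has probability at most $m^2\max_xD(x)$. So it suffices to learn from the source $P$ with independent noise.

In case (i), every $g$ satisfies
$$\mathrm{err}_P(g)-\mathrm{err}_P(c)\ge(1-2\eta)\Pr_D[g\ne c].$$
Use the agnostic learner with accuracy $\epsilon(1-2\eta)$.

In case (ii), $P$ is $O(s)$-samplable. Rounding $h$ at $1/2$ gives $c(x)$ unless $|h(x)-p(x)|\ge(1-2\eta)/2$. Use Theorem 4.1 with accuracy $\epsilon(1-2\eta)^2/4$. □

Some dependence on the largest atom of $D$ is necessary, since the noise may flip the label of a point that carries all the weight. Under the uniform distribution the extra term is $m^22^{-n}$.

### 5.3 *Natural proofs*

A *natural property* [28] is a set of truth tables of length $2^N$ that has density $2^{-O(N)}$ and is recognized by circuits of size $2^{O(N)}$. It is *useful against size $u(N)$* if, for all large $N$, none of its members has a circuit of that size.

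**Corollary 5.4** *Suppose that some natural property is useful against size $2^{\alpha N}$ for a constant $\alpha>0$. Then the conclusions of Theorem 4.1 and Corollary 5.3(ii) hold. Moreover, an efficient procedure, given samples from any $s$-samplable distribution, outputs with probability at least $1-\epsilon$ a sampler within statistical distance $\epsilon$ of it.*

**PROOF.** Take $N=\lceil\alpha^{-1}\log S\rceil$ and accept the tables that lack the property. This is a table test, which is all that Theorem 4.1 and the proof of Corollary 5.3(ii) require.

For a distribution on $(z_1,\dots,z_n)$, apply Theorem 4.1 with accuracy $(\epsilon/n)^2$ to each source $((z_1,\dots,z_{i-1}),z_i)$. Generate the bits in order from the resulting estimates $h_i$ of the conditional probabilities $p_i$. Coupling the two processes bit by bit bounds their distance by $\sum_i\mathbf E|h_i-p_i|\le\epsilon$. □

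The last conclusion is learning with a generator [23], measured in statistical distance. The hypothesis holds, for instance, if the minimum circuit size problem has polynomial-size circuits. Consequently, if DNF is not passively learnable under the uniform distribution, then that problem has no polynomial-size circuits. No samplable prior on hard formulas is needed.

**Remark:** If the property is useful only against size $N^{\omega(1)}$, we may take $N=S^{o(1)}$. The proofs of Section 4 are unchanged, since they need only $N\le s$ and errors $m2^{-s}$ that are small compared with the advantage. The procedures then have size $2^{(s/\epsilon)^{o(1)}}$.

### 5.4 *What remains open*

The reductions introduce advice through Lemma 2.1, and we do not know whether it can be eliminated. Theorem 4.1 requires the noise to be samplable, so it leaves open whether a learner for the uniform distribution yields tolerance of arbitrary labels. Finally, both constructions add layers to the target. They do not decide whether there is a power gap for DNF itself.
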